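\documentclass[preprint,10pt]{elsarticle}

\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\TT}{{\mathbb T}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\an}{\mathsf{b}}

\begin{document}

\begin{frontmatter}

\title{The largest eigenvalue of matrices with mixing diagonals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider symmetric random matrices whose diagonals are independent, centred processes with a common correlation function $c$ and uniformly integrable fourth powers. If $c(t)\to0$, however slowly, we determine the largest eigenvalue to first order, in probability. It is $2$ for $\theta_n\le1$ and $\theta_n+1/\theta_n$ for $\theta_n>1$, where $\theta_n$ is computed from $c$ by a variational problem. This gives a necessary and sufficient condition for the absence of outliers. We also find the growth exponent of the number of outliers above each level. For $c(t)\sim\gamma/\log t$ the largest eigenvalue leaves the edge of the semicircle at $\gamma\approx0.728$. The formula remains true if the spectral measure of $c$ has an atom, as for Toeplitz matrices, but it can fail for diagonals that are only weakly mixing.
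\end{abstract}

\end{frontmatter}

\section{Introduction}

Wigner's semicircle law has a companion at the edge of the spectrum. For i.i.d.\ centred entries with variance one and a finite fourth moment, the largest eigenvalue of the normalized matrix converges to $2$ \cite{BY}. The semicircle law itself survives strong dependence along the diagonals. Friesen and L\"owe \cite{FL13} proved it for independent diagonals with summable correlations. L\"owe \cite{L19}, answering a question of Deninger about ergodic diagonals, showed that the correlations need only tend to $0$. At the opposite extreme, constant diagonals give a random Toeplitz matrix. Its limiting spectral distribution has unbounded support \cite{BDJ}, and Sen and Vir\'ag \cite{SV} proved that its largest eigenvalue grows like $0.8288\ldots\sqrt{2\log n}$. Limiting distributions between these extremes were found in \cite{FL12}.

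Less is known about the largest eigenvalue between the extremes. The results for correlated entries in \cite{AEKS,Reker,BDM} rest on quantitative decay of the dependence. The general inequalities of \cite{BBvH,BvH} apply to our matrices. For bounded entries they give the limit $2$ if $c(t)=o((\log t)^{-3})$, where $c$ is the correlation function of the diagonals. Inequalities of this kind compare the matrix with a free model, whose edge is here asymptotically $2$, so they do not locate an eigenvalue that has left this edge. For independent entries with a doubly stochastic variance profile, outliers become possible when the largest variance is of order $1/\log n$ \cite{ASTY}. For Erd\H{o}s--R\'enyi graphs at the corresponding density their position is known \cite{ADK}.

In this note we find the largest eigenvalue for \emph{every} correlation function that tends to $0$, and so for every mixing process with a finite fourth moment. Unlike the limiting spectral distribution, it depends on $c$. It does so through one number $\theta_n$, and there is a phase transition at $\theta_n=1$. Above the transition the matrix creates polynomially many spikes of its own at random frequencies, and its spectrum fills the interval between $2$ and $\theta_n+1/\theta_n$. The same formula covers the Wigner and the Toeplitz case. Mixing enters through Dirichlet's theorem on simultaneous approximation, and an example shows that weak mixing is not enough.

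Several ideas in the proof are borrowed. The function $\theta+1/\theta$ comes from the theory of finite rank perturbations \cite{BBP,FP,BCSvH}. Localization in frequency is the strategy of \cite{SV}, and we implement it in the manner of the IMS formula \cite{CFKS}. Our use of Dirichlet's theorem is modelled on classical arguments about sets of uniqueness \cite{KS}. The general Gaussian estimates combine Lehner's variational bound \cite{Lehner} with creation and annihilation operators, which are used for matrix concentration in \cite{BKNPW}. We prove these estimates in the form needed and claim no novelty for them. The passage to non-Gaussian entries is Lindeberg's method \cite{Chatterjee}, applied to high powers of the resolvent, which also serve as test functions in \cite{BvH}.

Section 2 describes the model and states the results. Section 3 contains the proofs and ends with two examples.

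\section{Main Results}

Let $\{a(p,q),\,1\le p\le q<\infty\}$ be real random variables with the following properties.
\begin{itemize}
\item[(A1)] The diagonals $(a(p,p+r))_{p\ge1}$, $r\ge0$, are independent.
\item[(A2)] $\E a(p,q)=0$ and $\E[a(p,p+r)a(p',p'+r)]=c(p-p')$, where $c$ does not depend on $r$ and $c(0)=1$.
\item[(A3)] The family $\{a(p,q)^4\}$ is uniformly integrable.
\end{itemize}
For instance, the diagonals may be independent copies of a standardized stationary process with a finite fourth moment. Nothing is assumed about higher correlations within a diagonal. Put
\[
\X_n(p,q)=\X_n(q,p)=\frac{a(p,q)}{\sqrt n},\qquad 1\le p\le q\le n.
\]
For a symmetric matrix $A$, let $\lmax(A)$ be its largest eigenvalue and $N_A(\lambda)$ the number of its eigenvalues greater than $\lambda$. Write $\TT=\R/\Z$ and $\ee(x)=\exp(2\pi ix)$. Then $c(t)=\int\ee(tx)\rho(dx)$ for a symmetric probability measure $\rho$ on $\TT$, the spectral measure. Extending $u\in\CC^n$ by zero, define
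\begin{equation}\label{theta}
s_n^2=\max_{u\in\CC^n,\,|u|=1}\ \frac1n\sum_{|t|<n}c(t)\Big|\sum_pu_{p+t}\overline{u_p}\Big|^2,\qquad \theta_n=s_n\sqrt{2\log n},
\end{equation}
and
\[
\Phi(\theta)=\begin{cases}2,&0\le\theta\le1,\\ \theta+1/\theta,&\theta>1.\end{cases}
\]
By Lemma \ref{model} below, $s_n^2$ is within absolute constant factors of the largest mass that $\rho$ gives to an arc of length $1/n$. In particular, $\theta_n\to\infty$ if $\rho$ has an atom. We abbreviate ``with probability tending to one'' by w.h.p.

\begin{theorem}\label{main}
Assume (A1)--(A3), and suppose that $c(t)\to0$ as $t\to\infty$ or that $\theta_n\to\infty$.
\begin{itemize}
\item[(i)] We have
\[
\frac{\lmax(\X_n)}{\Phi(\theta_n)}\longrightarrow1\quad\text{in probability.}
\]
In particular, $\lmax(\X_n)\to2$ in probability if and only if $\limsup\theta_n\le1$.
\item[(ii)] If $0<\beta<1$ and $\liminf\beta\theta_n>1$, then
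\[
\frac{\log N_{\X_n}(\Phi(\beta\theta_n))}{\log n}\longrightarrow1-\beta^2\quad\text{in probability.}
\]
\end{itemize}
Under (A1)--(A3) alone, for every $\varepsilon>0$ we have $(1-\varepsilon)\Phi(\theta_n)\le\lmax(\X_n)\le C\Phi(\theta_n)$ w.h.p., with an absolute constant $C$. However, (i) fails for some weakly mixing Gaussian diagonals.
\end{theorem}

Since $-\X_n$ satisfies the same assumptions, (i) also holds for the operator norm. Correlations that are positive and bounded away from $0$ force an atom of $\rho$ at $0$. So, for a common correlation function, both cases considered in \cite{L19} are covered.

Let $K_*=0.8288\ldots$ be the square of the $L^2\to L^4$ norm of the integral operator on $\R$ with kernel $\frac{\sin\pi(x-y)}{\pi(x-y)}$. By \cite[Theorem 1]{SV}, Gaussian Toeplitz matrices (the case $c\equiv1$) satisfy $\lmax(\X_n)/\sqrt{2\log n}\to K_*$ in probability. This constant also decides when a semicircle acquires outliers.

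\begin{corollary}\label{cor}
Assume (A1)--(A3) and $c(t)\log t\to\gamma\in[0,\infty)$. Put $\gamma_*=1/(2K_*^2)\approx0.728$. Then, in probability,
\[
\lmax(\X_n)\longrightarrow\begin{cases}2,&\gamma\le\gamma_*,\\ \sqrt{\gamma/\gamma_*}+\sqrt{\gamma_*/\gamma},&\gamma>\gamma_*.\end{cases}
\]
\end{corollary}

The scale $1/\log t$ is familiar from maxima of stationary Gaussian sequences \cite{Berman,MY}. There it affects the fluctuations of the maximum, whereas here it changes the law of large numbers.

\section{Proof of Theorem \ref{main}}

We treat Gaussian entries first. The lower bound comes from a change of measure that plants a spike. For the upper bound we split the matrix into two independent parts. One is built from very few frequencies and produces the spikes, and the other acts on them as a Wigner matrix would.

Throughout, $C$ denotes absolute constants, $n$ is large and $\ell=\lceil\log n\rceil$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. For $x\in\TT$, $|x|$ is the distance to $0$. Vectors and matrices are extended by zero to $\Z$, and $P$ is the projection of $\ell^2(\Z)$ onto $\CC^n$. We put $\hat u(x)=\sum_pu_p\ee(-px)$. Two standard facts will be used repeatedly.
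\begin{itemize}
\item \emph{Gaussian concentration.} An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\var F\le L^2$ and $\PP(F>\E F+t)\le\exp(-t^2/2L^2)$. This applies to a supremum of linear functionals with variances at most $L^2$.
\item \emph{The large sieve} \cite{MV}. If the points $x_k\in\TT$ are $\delta$-separated and $u\in\CC^n$, then $\sum_k|\hat u(x_k)|^2\le(n+\delta^{-1})|u|^2$.
\end{itemize}

\medskip\noindent\textbf{General Gaussian matrices.}
Let $W=\sum_ig_iA_i$ be a finite sum, with $g=(g_i)$ a standard Gaussian vector and $A_i$ real symmetric $n\times n$ matrices. Put
\[
S(M)=\sum_iA_iMA_i,\qquad\sigma^2=\|S(I)\|,\qquad v^2=\max_{|h|=1}\Big\|\sum_ih_iA_i\Big\|_2^2=\max_{\|B\|_2=1}\var\tr(WB),
\]
where $B$ may be taken real symmetric. We write $S_W$, $\sigma(W)$ and $v(W)$ when necessary. Let $\mathcal P_k$ be the space of $\CC^n$-valued polynomials in $g$ of degree at most $k$, with inner product $(\psi',\psi)=\E\langle\psi',\psi\rangle$ and norm $\|\psi\|$. The adjoint of $\partial_i$ is $\partial_i^*=g_i-\partial_i$. Thus multiplication by $W$ equals $\an+\an^*$, where $\an=\sum_iA_i\partial_i$.

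\begin{lemma}\label{fock}
For every deterministic matrix $M$, the operator $\an M\an^*-S(M)$ on $\mathcal P_k$ has norm at most $kv^2\|M\|$.
\end{lemma}

\begin{proof}
Since $\partial_i\partial_j^*=\delta_{ij}+\partial_j^*\partial_i$, for $\psi,\psi'\in\mathcal P_k$ we have
\[
(\psi',(\an M\an^*-S(M))\psi)=\sum_{i,j}(\partial_j\psi',A_iMA_j\partial_i\psi)=\E\sum_{p,p',q,q'}U(p,q,p')M(q,q')\overline{U'(p',q',p)}.
\]
Here $U(p,q,p')=\sum_iA_i(p,q)\partial_i\psi_{p'}$, and $U'$ is formed in the same way from $\psi'$. The definition of $v$ gives $\sum|U(p,q,p')|^2\le v^2\sum_i|\partial_i\psi|^2$. The Hermite expansion gives $\sum_i\|\partial_i\psi\|^2\le k\|\psi\|^2$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

Let $J_\tau$ be the Jacobi matrix on $\ell^2(\mathbb N_0)$ with off-diagonal entries $1$ and diagonal $(\tau,0,0,\ldots)$. Put $f^\sharp(\tau)=\langle\delta_0,f(J_\tau)\delta_0\rangle$. Then $f^\sharp(0)$ is the integral of $f$ against the semicircle law. For $|\tau|>1$, the sequence $(\tau^{-k})_{k\ge0}$ is an eigenvector with eigenvalue $\tau+1/\tau$. Hence
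\begin{equation}\label{atom}
f^\sharp(\tau)\ge(1-\tau^{-2})f(\tau+1/\tau)\qquad\text{for }f\ge0,\ |\tau|>1.
\end{equation}

\begin{lemma}\label{gauss}
Fix $K\ge1$ and $\delta>0$, and let $W=W_n$ be as above.
\begin{itemize}
\item[(a)] If $\Pi$ is an orthogonal projection on $\ell^2(\Z)$ with $\tr(P\Pi P)\le d$, where $d\ge3$, then $\E\|\Pi W\Pi\|\le C(\sigma+v\sqrt{\log d})$. In particular, $\E\|W\|\le C(\sigma+v\sqrt{\log n})$.
\item[(b)] Suppose that $\sigma\le K$ and $v^2\log n\to0$. Then $\lmax(A+W)\le\lambda+\delta$ w.h.p., uniformly over deterministic symmetric $A$, $M>0$ and $\lambda$ with $\|A\|,\|M\|,|\lambda|\le K$ and $A+M^{-1}+S(M)\le\lambda I$.
\item[(c)] Suppose that $v\to0$ and $\|S(I)-I\|\to0$. If $f$ is bounded and continuous, then
\[
\E\langle y,f(W+Z)y\rangle=\langle y,f^\sharp(Z)y\rangle+o(1),
\]
uniformly over unit vectors $y$ and deterministic real symmetric $Z$ with $\|Z\|_2\le K$.
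\end{itemize}
\end{lemma}

\begin{proof}
(a) By Lemma \ref{fock}, $\an^*:\mathcal P_k\to\mathcal P_{k+1}$ and its adjoint have norm at most $(\sigma^2+kv^2)^{1/2}$. Applying $W$ to a constant vector $k$ times, we get $\|\E W^{2k}\|\le4^k(\sigma^2+kv^2)^k$. Jensen's inequality, applied to an extremal eigenvector of $\Pi W\Pi$, gives $\|\Pi W\Pi\|^{2k}\le\tr(W^{2k}P\Pi P)$. Take expectations and choose $k=\lceil\log d\rceil$.

(b) Let $k=O(\log n)$ and $\psi\in\mathcal P_k$. Then
\[
(\psi,W\psi)=2\operatorname{Re}(\psi,\an^*\psi)\le(\psi,M^{-1}\psi)+(\psi,\an M\an^*\psi).
\]
By Lemma \ref{fock}, the compression $J$ of $A+W$ to $\mathcal P_k$ therefore has its spectrum in $[-4K,\lambda+\delta/2]$. Let $q$ be the Chebyshev polynomial of degree $k$ for this interval. Then $|q|\le1$ on the interval and $q\ge\frac12\exp(\eta k)$ on $[\lambda+\delta,\infty)$, with $\eta=\eta(K,\delta)>0$. For a constant vector $y$ we have $q(A+W)y=q(J)y$, so $\E\tr q(A+W)^2\le n$. With $k=\lceil\eta^{-1}\log n\rceil$, Markov's inequality bounds the exceptional probability by $4/n$.

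(c) Put $\psi_k(y)=(\an^*)^ky$. Then $(W+Z)\psi_0(y)=\psi_0(Zy)+\psi_1(y)$. For fixed $k\ge1$,
\[
(W+Z)\psi_k=\psi_{k+1}+\an\an^*\psi_{k-1}+Z\psi_k=\psi_{k+1}+\psi_{k-1}+o(|y|).
\]
Here we used Lemma \ref{fock} with $M=I$ and $M=Z^2$, and the bound $\|S(Z^2)\|\le v^2\|Z\|_2^2$. The errors are polynomials of bounded degree, on which $W+Z$ acts boundedly. By induction on $j$,
\[
(W+Z)^jy=\sum_{k\le j}\psi_k(m_{jk}(Z)y)+o(1),\qquad m_{jk}(\tau)=\langle\delta_k,J_\tau^j\delta_0\rangle.
\]
Since $\E\psi_k=0$ for $k\ge1$, the claim holds for polynomials $f$. The map $f\mapsto\langle y,f^\sharp(Z)y\rangle$ is a probability measure on $[-K-2,K+2]$. So the method of moments, applied along subsequences, gives the claim in general.
\end{proof}

\medskip\noindent\textbf{The Gaussian model.}
Let $\nu$ be a symmetric measure on $\TT$ with mass $|\nu|\le1$ and Fourier coefficients $c_\nu$. Let $G_\nu$ be the centred symmetric Gaussian matrix with
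\begin{equation}\label{cov}
n\,\E[G_\nu(p,q)G_\nu(p',q')]=c_\nu(p-p')1_{\{p-p'=q-q'\}}+c_\nu(p-q')1_{\{p-q'=q-p'\}}.
\end{equation}
Thus $G_\rho$ is the Gaussian version of $\X_n$ with its main diagonal multiplied by $\sqrt2$. Also, $G_{\nu+\nu'}$ is distributed as the sum of independent copies of $G_\nu$ and $G_{\nu'}$. Put
\[
\phi_x=n^{-1/2}(\ee(px))_{p=1}^n,\qquad D_x^\nu=\int\phi_{x+y}\phi_{x+y}^*\,\nu(dy),\qquad\omega(\nu)=\|D_x^\nu\|.
\]
The norm does not depend on $x$, and $\omega(\nu)\le\tr D_x^\nu=|\nu|$. Let $\kappa(\nu)$ be the largest mass of a closed arc of length $1/n$. For $u\in\CC^n$ define
\begin{align*}
V_\nu(u)&=\frac1n\sum_tc_\nu(t)\Big|\sum_pu_{p+t}\overline{u_p}\Big|^2=\frac1n\iint|\hat u(x)|^2|\hat u(x+y)|^2\nu(dy)\,dx=\int|\hat u(x)|^2\langle u,D_x^\nu u\rangle\,dx,\\
V'_\nu(u)&=\frac1n\sum_tc_\nu(t)\Big|\sum_pu_{p+t}u_p\Big|^2.
\end{align*}
Note that $V_\nu$ increases with $\nu$ and that $s_n^2=\max_{|u|=1}V_\rho(u)$.

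\begin{lemma}\label{model}
\begin{itemize}
\item[(a)] $\omega(\nu)\le6\kappa(\nu)$ and $\kappa(\rho)/C\le s_n^2\le\omega(\rho)$.
\item[(b)] $v(G_\nu)^2\le2\omega(\nu)$ and $|\nu|I\le\E G_\nu^2\le(|\nu|+\omega(\nu))I$.
\item[(c)] $\var\langle u,G_\nu u\rangle=V_\nu(u)+V'_\nu(u)$ for $u\in\CC^n$.
\item[(d)] $\E\langle z,G_\nu y\rangle^2\le2\int|\hat y(x)|^2\langle z,D^\nu_xz\rangle\,dx$ for $y,z\in\R^n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose a maximum point of $|\hat u|$ in each arc $[k/n,(k+1)/n]$. These points can be divided into three $1/n$-separated families. The large sieve gives $\frac1n\int|\hat u|^2d\nu\le6\kappa(\nu)|u|^2$, which is the first bound. The bound $s_n^2\le\omega(\rho)$ follows from the last formula for $V_\rho$.

Let $z$ be the centre of an arc of length $1/n$ and mass $\kappa(\rho)$. Take $u=\phi_0+\zeta\phi_z$, with $\zeta$ uniform on the unit circle. The mean of $|\hat u(x)|^2|\hat u(x+y)|^2$ is at least $\frac12|\hat\phi_0(x)|^2|\hat\phi_z(x+y)|^2$. This is at least $n^2/C$ when $|x|\le1/(4n)$ and $y$ lies in the arc. So $V_\rho(u)\ge\kappa(\rho)/C$ for some $\zeta$, and $|u|\le2$.

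(b)--(d) For a real $n\times n$ matrix $B$ with diagonals $b_r(p)=B(p,p+r)$, $r\in\Z$, put
\begin{equation}\label{Q}
\mathcal Q_\nu(B)=\frac1n\sum_r\int|\hat b_r|^2d\nu\le\omega(\nu)\|B\|_2^2.
\end{equation}
By \eqref{cov} and convexity, $\var\tr(G_\nu B)=2\mathcal Q_\nu(\frac12(B+B^T))\le2\mathcal Q_\nu(B)$. This bounds $v$, and for $B=zy^T$ it gives (d). Also by \eqref{cov}, $\E G_\nu^2-|\nu|I$ has entries $\frac1nc_\nu(\frac{p-p'}2)1_{\{p\equiv p'\bmod2\}}$. It is therefore a direct sum of two principal submatrices of $D_0^\nu$, which completes (b). Part (c) follows by expanding the square in \eqref{cov}.
\end{proof}

From now on $W=G_\rho$ and $\Theta_n=\max(1,\theta_n)$. Lemmas \ref{gauss}(a) and \ref{model} and Gaussian concentration give
\begin{equation}\label{rough}
v(W)^2\le2\omega(\rho)\le Cs_n^2\le\frac{C\Theta_n^2}{\log n},\qquad\|W\|\le C\Theta_n\le\log n\quad\text{w.h.p.}
\end{equation}
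The limit statements of the theorem may be proved along subsequences. So we assume that $\theta_n\to\theta\in[0,\infty]$, and we put $\Theta=\max(1,\theta)$.

\medskip\noindent\textbf{The lower bound.}
Here $\rho$ is arbitrary. By the Hoffman--Wielandt inequality, $\|(W-\lambda)_+\|_2$ is a $v(W)$-Lipschitz function of $g$, so its variance is at most $2$. Together with \eqref{rough}, this shows for fixed $\alpha>0$ and $\lambda_n\ge0$ that
\begin{equation}\label{typical}
\E\tr(W-\lambda_n)_+^2\ge n^\alpha\quad\Longrightarrow\quad N_W(\lambda_n)\ge\frac{n^\alpha}{2\log^2n}\quad\text{w.h.p.}
\end{equation}

\begin{lemma}\label{lower}
Let $\varepsilon>0$. If $\theta<\infty$, then $\lmax(W)>2-\varepsilon$ w.h.p. If $\beta<1$ and $\beta\theta>1$, then $N_W(\Phi(\beta\theta_n))\ge n^{1-\beta^2-\varepsilon}$ w.h.p.
\end{lemma}

\begin{proof}
If $\theta<\infty$, then $\omega(\rho)\to0$, so Lemma \ref{gauss}(c) applies to $W$. With $Z=0$ and \eqref{typical}, it gives the first claim.

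For the second claim we may assume $\varepsilon<1-\beta^2$. Let $u$ be a maximizer in \eqref{theta}, and put $R(t)=\sum_pu_{p+t}\overline{u_p}$. The Lagrange equation reads
\[
s_n^2u_p=\frac1n\sum_tc(t)\overline{R(t)}u_{p+t}.
\]
The right side has modulus at most $n^{-1/2}$. Since $\theta_n\ge1$, we get $|u_p|^2\le4\log^2n/n$. Put $u^x=(\ee(px)u_p)_p$. Then $\int u^x(u^x)^*dx$ is the diagonal matrix with entries $|u_p|^2$. Hence, with $\lambda_n=\Phi(\beta\theta_n)$,
\begin{equation}\label{frame}
\E\tr(W-\lambda_n)_+^2\ge\frac n{4\log^2n}\int\E\langle u^x,(W-\lambda_n)_+^2u^x\rangle\,dx.
\end{equation}

Choose $\beta'\in(\beta,1)$ and $\delta\in(0,1)$ with $\beta'^2/(1-\delta)<\beta^2+\varepsilon/2$. The variable $\xi_x=\langle u^x,Wu^x\rangle$ has variance $w_x^2=s_n^2+V'_\rho(u^x)\le v(W)^2\le Cs_n^2$. Moreover,
\[
\int V'_\rho(u^x)\,dx=\frac1n\sum_{p,t}c(t)|u_p|^2|u_{p+t}|^2\ge0.
\]
So the set $\Xi=\{x:w_x^2\ge(1-\delta)s_n^2\}$ has measure at least $\delta/C$. By \eqref{typical} and \eqref{frame}, it suffices to show that, uniformly in $x\in\Xi$,
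\begin{equation}\label{goal}
\E\langle u^x,(W-\lambda_n)_+^2u^x\rangle\ge n^{-\beta'^2/(1-\delta)-o(1)}.
\end{equation}
If $\theta=\infty$, Jensen's inequality bounds the left side from below by $\E(\xi_x-\lambda_n)_+^2\ge\PP(\xi_x>\beta'\theta_n)$, and \eqref{goal} follows.

Let $\theta<\infty$. Write $\xi_x=w_x\langle h,g\rangle$ with $|h|=1$, and put $t=\beta'\theta/w_x$. Replacing $g$ by $g+th$ replaces $W$ by $W+Z$. Here $\langle u^x,Zu^x\rangle=\beta'\theta$, and $\|Z\|_2\le t\,v(W)$ is bounded. Fix $\beta<\beta_1<\beta_2<\beta'$. The spectral measure of $Z$ at $u^x$ has mean $\beta'\theta$ and bounded support, so its mass on $[\beta_2\theta,\infty)$ is bounded away from $0$. Put
\[
f(y)=\min\{1,(y-\Phi(\beta_1\theta))_+^2\},\qquad F(g)=\langle u^x,f(W)u^x\rangle\in[0,1].
\]
Lemma \ref{gauss}(c) and \eqref{atom} give $\E F(g+th)\ge2\eta$ for a constant $\eta>0$. Choose $L$ with $\PP(\langle h,g\rangle>L)\le\eta$. Then
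\[
\E F(g)=\E\big[F(g+th)\exp(-t\langle h,g\rangle-t^2/2)\big]\ge\eta\exp(-Lt-t^2/2).
\]
Since $t^2/2\le(1+o(1))\beta'^2\log n/(1-\delta)$ and $f(y)\le(y-\lambda_n)_+^2$, this proves \eqref{goal}.
\end{proof}

\medskip\noindent\textbf{The upper bound.}
The decay of the correlations is used only through the next lemma.

\begin{lemma}\label{dirichlet}
Suppose that $c(t)\to0$, and fix $K$. If $E_n$ is a union of at most $K\log n$ arcs of length $1/n$, then $\rho(E_n)\to0$.
\end{lemma}

\begin{proof}
Fix an integer $m\ge10$. Divide the arcs into at most $4K\log m+1$ groups, each with at most $\log n/(3\log m)$ members. Let $x_1,\ldots,x_d$ be the centres in one group, and let $L=\lfloor n^{1/3}\rfloor$. Partition $\TT^d$ into $m^d$ cubes of side $1/m$. Two of the points $(jLx_1,\ldots,jLx_d)$, $0\le j\le m^d$, lie in the same cube. Hence there is an integer $t\in[L,n^{2/3}]$ with $|tx_i|\le1/m$ for all $i$. The arcs of the group are then contained in $\{x:|tx|\le2/m\}$.

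As $t\to\infty$, the image of $\rho$ under $x\mapsto tx$ converges weakly to Lebesgue measure, because its Fourier coefficients are $c(kt)$. So each group has mass at most $5/m$ for large $n$. Therefore $\limsup\rho(E_n)\le5(4K\log m+1)/m$. Let $m\to\infty$.
\end{proof}

Assume now that $c(t)\to0$ or $\theta=\infty$. Partition $\TT$ into $n$ half-open arcs of length $1/n$. For $\delta>0$, let $E(\delta)$ be the union of those with mass greater than $\delta\Theta_n^2/\log n$, together with their reflections. It consists of at most $2\rho(E(\delta))\log n/(\delta\Theta_n^2)$ arcs. For fixed $\delta$ we have $\rho(E(\delta))/\Theta_n^2\to0$. This is trivial if $\theta=\infty$, and otherwise follows from Lemma \ref{dirichlet}.

Choose $\delta_n\to0$ so slowly that $\rho(E(\delta_n))/(\delta_n\Theta_n^2)\to0$. Let $\rho'$ be the restriction of $\rho$ to $E(\delta_n)$, and let $\rho''=\rho-\rho'$. Then $\rho'$ is carried by $d=o(\log n)$ arcs of length $1/n$, with centres $x_1,\ldots,x_d$. Write $W=H+Y$, where $H=G_{\rho'}$ and $Y=G_{\rho''}$ are independent. By Lemma \ref{model},
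\begin{equation}\label{split}
\sigma(H)=o(\Theta_n),\qquad v(H)^2\le2\omega(\rho')\le\frac{C\Theta_n^2}{\log n},\qquad v(Y)^2\le2\omega(\rho'')=o\Big(\frac{\Theta_n^2}{\log n}\Big).
\end{equation}
As in \eqref{rough}, $\|H\|\le C\Theta_n$ w.h.p. The next lemma counts the spikes.

\begin{lemma}\label{heavy}
For all $\beta,\varepsilon>0$ we have $N_H(\beta\Theta_n)\le n^{1-\beta^2+\varepsilon}$ w.h.p.
\end{lemma}

\begin{proof}
\emph{A partition of unity.} Choose integers $m=m_n\to\infty$ with $m\le\ell$ and $m^d=n^{o(1)}$. Let $k_1,\ldots,k_d$ be uniform on $\{0,\ldots,m-1\}$ and let $U$ be uniform on $[-\ell^3/n,\ell^3/n]$, all independent. Let $\chi$ be the square root of the density of $\sum_jk_jx_j+U$ on $\TT$. Its support $\Omega$ is a union of at most $m^d$ arcs of length $2\ell^3/n$. So $|\Omega|\le h/n$, where $h=2m^d\ell^3=n^{o(1)}$.

Put $\Psi(y)=\int\chi(x)\chi(x+y)dx\in[0,1]$. Then $1-\Psi(y)$ is at most the total variation distance between the density $\chi^2$ and its translate by $y$. Hence
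\begin{equation}\label{folner}
1-\Psi(y)\le\frac1m+\frac1\ell\le\frac2m\qquad\text{if }\min_j|y-x_j|\le\frac{2\ell^2}n.
\end{equation}
For $w\in\TT$, let $L_w$ and $\Pi_w$ be the Fourier multipliers on $\ell^2(\Z)$ with symbols $\chi(\cdot-w)$ and $1_{\Omega+w}$. Then $L_w=\Pi_wL_w$ and $\int L_w^2dw=I$. The operator $\tilde H=\int L_wHL_w\,dw$ has entries
\[
\tilde H(p,q)=\sum_t\pi(t)H(p-t,q-t),\qquad\pi(t)=\Big|\int\chi(x)\ee(tx)dx\Big|^2.
\]
Here $\pi$ is a symmetric probability on $\Z$ with Fourier transform $\Psi$.

\emph{The localization error.} We show that $\Delta=H-P\tilde HP$ satisfies
\begin{equation}\label{error}
\E\|\Delta\|=o(\Theta_n).
\end{equation}
Since $\sigma(\Delta)=\max_{|y|=1}(\E|\Delta y|^2)^{1/2}$, the triangle inequality gives $\sigma(\Delta)\le2\sigma(H)$. Let $B$ be a real symmetric $n\times n$ matrix with diagonals $b_r$. Then $\tr(\Delta B)=\tr(HB')$, where the diagonals of $B'$ are given by $\hat b'_r=(1-\Psi)\hat b_r$. With $I_r=\{p:1\le p\le n,\ 1\le p+r\le n\}$ we obtain
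\[
\var\tr(\Delta B)=2\mathcal Q_{\rho'}(PB'P)=\frac2n\sum_r\int\Big|\sum_{p\in I_r}b'_r(p)\ee(-py)\Big|^2\rho'(dy).
\]
Write $b'_r=b^1_r+b^2_r$, where $b^1_r$ contains the frequencies within $2\ell^2/n$ of some $x_j$, and $b_r^2$ contains the rest. By \eqref{folner}, $|b_r^1|\le2|b_r|/m$, and we estimate this part as in \eqref{Q}. For $y$ in the support of $\rho'$, the frequencies of $b_r^2$ are at distance at least $\ell^2/n$ from $y$. Since $|\sum_{p\in I_r}\ee(pz)|\le1/(2|z|)$, the Cauchy--Schwarz inequality gives
\[
\Big|\sum_{p\in I_r}b^2_r(p)\ee(-py)\Big|^2\le|b_r|^2\int_{|z|\ge\ell^2/n}\frac{dz}{4|z|^2}\le\frac n{\ell^2}|b_r|^2.
\]
Thus $v(\Delta)^2\le C(\omega(\rho')m^{-2}+\ell^{-2})=o(\Theta_n^2/\log n)$. Lemma \ref{gauss}(a) yields \eqref{error}.

\emph{The localized pieces.} Put
\[
\Lambda_w=\sup\{\langle u,Hu\rangle:u=\Pi_wu,\ |u|\le1\}.
\]
We have $\tr(P\Pi_wP)=n|\Omega|\le h=n^{o(1)}$. So Lemma \ref{gauss}(a) and \eqref{split} give $\E\Lambda_w=o(\Theta_n)$, uniformly in $w$.

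Let $\Omega^+$ be the $h/n$-neighbourhood of $\Omega$. Call $w$ regular if $\Omega^++w$ is disjoint from its reflection. The set $\Omega^+$ is a union of at most $h$ arcs of length at most $3h/n$. An irregular $w$ satisfies $-2w\in\Omega^++\Omega^+$, so the irregular $w$ have measure at most $6h^3/n$.

Let $w$ be regular, let $u$ be as in the definition of $\Lambda_w$, and put $y=Pu$. For $x\notin\Omega^++w$, the same bound on geometric sums gives $|\hat y(x)|^2\le|\Omega|(n/2h)^2\le n/(4h)$. For every $x$, this applies to $x$ or to $-x$. By Parseval's identity,
\[
|V'_{\rho'}(y)|\le\frac1n\int|\hat y(x)|^2|\hat y(-x)|^2dx\le\frac1{2h}\le\ell^{-3}.
\]
Since $V_{\rho'}(y)\le s_n^2$, Lemma \ref{model}(c) gives $\var\langle u,Hu\rangle\le(1+o(1))\Theta_n^2/(2\log n)$. For irregular $w$ we use the weaker bound $v(H)^2$ on this variance. Fix $\beta'\in(0,\beta)$ with $\beta'^2>\beta^2-\varepsilon/2$, and put $\mathcal B=\{w:\Lambda_w>\beta'\Theta_n\}$. Gaussian concentration gives
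\begin{equation}\label{bad}
n\,\E|\mathcal B|\le n^{1-\beta'^2+o(1)}+n^{-\beta'^2/C+o(1)}.
\end{equation}

\emph{Counting.} We have $L_wHL_w\le\Lambda_wL_w^2$ and $\Lambda_w\le\|H\|$. Therefore
\[
H\le(\beta'\Theta_n+\|\Delta\|)I+\|H\|R,\qquad R=P\Big(\int_{\mathcal B}L_w^2\,dw\Big)P\ge0,\qquad\tr R=n|\mathcal B|.
\]
By \eqref{error} and the min-max principle, $N_H(\beta\Theta_n)\le Cn|\mathcal B|/(\beta-\beta')$ w.h.p. By \eqref{bad} and Markov's inequality, this is at most $\frac12n^{1-\beta^2+\varepsilon}+\frac12$ w.h.p. The claim follows because $N_H$ is an integer.
\end{proof}

We now add the matrix $Y$.

\begin{lemma}\label{upper}
Suppose that $c(t)\to0$ or $\theta=\infty$. If $\beta\Theta>1$ and $\varepsilon>0$, then $N_W(\Phi(\beta\Theta_n))\le n^{1-\beta^2+\varepsilon}$ w.h.p.
\end{lemma}

\begin{proof}
By Lemma \ref{heavy}, it suffices to prove that $N_W(\Phi(\beta\Theta_n))\le N_H(\beta'\Theta_n)$ w.h.p.\ whenever $\beta'<\beta$ and $\beta'\Theta>1$. If $\theta=\infty$, this holds because $\E\|Y\|=o(\Theta_n)$ by Lemma \ref{gauss}(a) and \eqref{split}.

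Let $\theta<\infty$. We first show that
\begin{equation}\label{small}
\|S_Y(H^2)\|\to0\quad\text{in probability.}
\end{equation}
Applying Lemma \ref{model}(d) to the rows of $H$, we get
\[
\|S_Y(H^2)\|\le2\max_x\Gamma(x)^2,\qquad\Gamma(x)=\|H(D_x^{\rho''})^{1/2}\|_2.
\]
Here $\E\Gamma(x)^2\le\sigma(H)^2\to0$. As a function of the Gaussian coefficients of $H$, the variable $\Gamma(x)$ has Lipschitz constant at most $v(H)\omega(\rho'')^{1/2}=o(1/\log n)$. So its maximum over $n^2$ equally spaced points tends to $0$ in probability. The derivative of $\Gamma^2$ in $x$ is bounded by $Cn\|H\|^2$, and \eqref{small} follows.

Fix $\beta'\Theta<\tau_1<\tau_2<\beta\Theta$, and fix $\eta>0$ with $\Phi(\tau_2)+3\eta<\Phi(\beta\Theta)$. Define $A=\min(H,\tau_1)$ by functional calculus, and let $M=(\tau_2-A)^{-1}$. The function $y\mapsto(\tau_2-\min(y,\tau_1))^{-1}$ is bounded and continuous, with value $1/\tau_2$ at $0$. Hence $M\le(1/\tau_2+\eta)I+KH^2$ for a constant $K$. By \eqref{small} and Lemma \ref{model}(b), w.h.p.
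\[
A+M^{-1}+S_Y(M)=\tau_2I+S_Y(M)\le(\Phi(\tau_2)+2\eta)I.
\]
Lemma \ref{gauss}(b), applied conditionally on $H$, gives $\lmax(A+Y)<\Phi(\beta\Theta_n)$ w.h.p. Finally, $W-(A+Y)$ has rank $N_H(\tau_1)\le N_H(\beta'\Theta_n)$, and interlacing completes the proof.
\end{proof}

\medskip\noindent\textbf{General entries.}

\begin{lemma}\label{univ}
Assume (A1)--(A3) and fix $\delta>0$. Uniformly in $\lambda\in\R$ and real $N\ge1$,
\[
\PP(N_{\X_n}(\lambda)\ge N)\le\PP(N_W(\lambda-\delta)\ge N/C)+o(1).
\]
The same holds with $\X_n$ and $W$ exchanged.
\end{lemma}

\begin{proof}
Split each entry according to whether $|a|\le\log n$, $\log n<|a|\le n^{2/5}$ or $|a|>n^{2/5}$, and centre the three parts. This gives $\X_n=X^{1}+X^{2}+X^{3}$.

The centring changes $X^3$ by $O(n^{1/2-6/5})$ in norm. By (A1), the probability that some row has entries with $|a|>n^{2/5}$ on two different diagonals is $O(n^3n^{-16/5})$. So, before centring, w.h.p.\ every row of $X^3$ has at most two nonzero entries. By (A3), $\max_{p\le q\le n}|a(p,q)|/\sqrt n\to0$ in probability. Hence $\|X^3\|\to0$ in probability.

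Write $X^2=\sum_rZ_r$, where $Z_r$ contains the $r$-th diagonal and its mirror image. Then $\|Z_r\|\le R:=4n^{-1/10}$. We have $Z_r=B+B^T$ with $B$ supported on one diagonal, so $Z_r^2$ is dominated by the diagonal matrix $2(BB^T+B^TB)$. Thus $\varsigma^2:=\|\sum_r\E Z_r^2\|=O(\log^{-2}n)$. The matrix Bernstein inequality \cite{Tropp} states that
\[
\PP(\|X^2\|>t)\le2n\exp\Big(-\frac{t^2/2}{\varsigma^2+Rt/3}\Big).
\]
So $\|X^2\|\to0$ in probability.

Let $(G^1,G')$ be jointly Gaussian with the same covariances as $(X^1,X^2+X^3)$. Then $G^1+G'$ is the Gaussian version of $\X_n$. It can be coupled with $W$ so that the difference is diagonal and tends to $0$ in norm, in probability. As above, $\sigma(G')^2=O(\log^{-2}n)$. Also $v(G')^2=O(\log^{-2}n)$, because the diagonals are independent and the covariance matrix of each has trace $O(\log^{-2}n)$. Lemma \ref{gauss}(a) gives $\E\|G'\|\to0$. Since $\delta$ is arbitrary, it remains to prove the lemma for the pair $X^1,G^1$.

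Put $m=\ell^2$ and
\[
F(y)=\sum_{j\ge0}\big(1+(y-\lambda-j/\ell)^2\big)^{-m}.
\]
Then $0<F\le C$ on $\R$, $F\ge\exp(-1)$ on $[\lambda,\infty)$, and $F\le n^{-2}$ on $(-\infty,\lambda-\delta]$. Each term of $\tr F(A)$ has the form $\tr(T^mT^{*m})$, where $T=(A-\lambda-j/\ell-i)^{-1}$ is a normal contraction. For $k\le3$, its $k$-th derivative in a symmetric direction $Z$ is a signed sum of at most $(2m+2)^k$ traces. Each of them contains $k$ factors $Z$ and $2m+k$ factors $T$ or $T^*$. H\"older's inequality therefore gives
\[
|\partial_Z^k\tr F(A)|\le(Cm\|Z\|)^k\tr F(A).
\]

Fix a smooth function $\Upsilon:\R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Put $\mathcal F(A)=\Upsilon(\log\tr F(A)-\log N)$. Then $|\partial_Z^3\mathcal F|\le Cm^3\|Z\|^3$. Replace the $n$ independent diagonals of $X^1$ by those of $G^1$, one at a time. Their means and covariances agree, and each satisfies $\E\|Z\|^3=O(n^{-3/2}\log^3n)$. Taylor's formula gives
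\[
|\E\mathcal F(X^1)-\E\mathcal F(G^1)|=O(n^{-1/2}\log^9n).
\]
Finally, $N_A(\lambda)\ge N$ implies $\mathcal F(A)=1$, and $\mathcal F(A)>0$ implies $N_A(\lambda-\delta)\ge N/C$.
\end{proof}

We can now prove the theorem. The function $\Phi$ is strictly increasing and convex on $[1,\infty)$. So the shift $\delta$ and the factor $C$ in Lemma \ref{univ} can be absorbed by small changes of $\beta$ and $\varepsilon$. Thus Lemmas \ref{lower} and \ref{upper} hold for $\X_n$ as well. Together they give (ii).

For $\beta>1$ and small $\varepsilon$, the bound in Lemma \ref{upper} is less than $1$. Hence $\lmax(\X_n)\le\Phi(\beta\Theta_n)\le\beta\Phi(\theta_n)$ w.h.p. The matching lower bound comes from Lemma \ref{lower}. If $\theta\le1$, we use its first claim. If $\theta>1$, we use its second claim with $\beta$ close to $1$, and $\Phi(\beta\theta_n)\ge\beta\Phi(\theta_n)$. This proves (i).

Lemma \ref{lower}, Lemma \ref{univ} and \eqref{rough} hold for every $\rho$, which gives the two-sided bound at the end of the theorem. The last assertion is proved in Example \ref{weak}.\qed

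\begin{proof}[Proof of Corollary \ref{cor}]
Let $k_n$ be the value of $s_n^2$ for $c\equiv1$. Comparing Theorem \ref{main}(i) for Gaussian Toeplitz matrices with the theorem of Sen and Vir\'ag, we find $k_n\to K_*^2$. The inner sums in \eqref{theta} have modulus at most $1$. Hence
\[
\Big|s_n^2-\frac{\gamma k_n}{\log n}\Big|\le\frac1n\sum_{|t|<n}\Big|c(t)-\frac\gamma{\log n}\Big|=o\Big(\frac1{\log n}\Big),
\]
as one sees by splitting the sum at $|t|=n/\log^2n$. So $\theta_n^2\to2\gamma K_*^2=\gamma/\gamma_*$.
\end{proof}

For the examples, recall that a stationary Gaussian process is mixing if and only if $c(t)\to0$. It is weakly mixing, and hence ergodic, if and only if $\rho$ has no atoms \cite{CFS}.

\begin{example}
For $\gamma>0$, the function $c(t)=\gamma/\log(|t|+\exp\gamma)$ is convex and decreasing for $t\ge0$. By P\'olya's criterion it is the correlation function of a mixing Gaussian process. Fill the diagonals with independent copies of this process. The semicircle law holds for every $\gamma$ by \cite{L19}. But for $\gamma>\gamma_*$ and $1<\tau<\sqrt{\gamma/\gamma_*}$, there are w.h.p.\ $n^{1-\tau^2\gamma_*/\gamma+o(1)}$ eigenvalues above $\tau+1/\tau$.
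\end{example}

\begin{example}\label{weak}
Let $\varepsilon_i=\frac1{10}\exp(-2^{i-1})$ and
\[
c(t)=(-1)^t\prod_{i\ge1}\cos(2\pi t\varepsilon_i).
\]
Then $\rho$ is the law of $\frac12+\sum_i\pm\varepsilon_i$ with independent fair signs. It has no atoms and is carried by $[0.44,0.56]$. We show that $\limsup\theta_n\le1$, while $\lmax(\X_n)>2.004$ w.h.p.\ along a subsequence.

Let $\rho_j$ be the law obtained by keeping the first $j$ terms of the sum. Since $\sum_{k>i}\varepsilon_k<\varepsilon_i/2$, it is uniform on $2^j$ points that are $\varepsilon_j$-separated. Given $n$, choose $j$ with $j/\varepsilon_j\le n<(j+1)/\varepsilon_{j+1}$. Then $\log n\le(1+o(1))2^j$. As $\rho$ is a mixture of translates of $\rho_j$, the large sieve gives
\[
\omega(\rho)\le2^{-j}(1+1/j)\le\frac{1+o(1)}{\log n}.
\]
Let $u$ be a unit vector and let $x\in\TT$. The frequencies of $u$ within distance $1/3$ of $x$ contribute $O(n^{-1/2})$ to $\langle\phi_{x+y},u\rangle$, uniformly in $y\in[0.44,0.56]$. Therefore
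\[
V_\rho(u)\le\omega(\rho)\iint_{|x-x'|>1/3}|\hat u(x)|^2|\hat u(x')|^2\,dx\,dx'+O(n^{-1/2}).
\]
No three points of $\TT$ have all their mutual distances above $1/3$. By Mantel's theorem, a triangle-free graph on $N$ vertices has at most $N^2/4$ edges. Applying this to a large sample from the density $|\hat u|^2$, we see that the double integral is at most $1/2$. Hence $\limsup\theta_n\le1$.

Now take $d=2^j$ and $n=\lfloor\exp(d)/d\rfloor$, so that $d\sim\log n$ and $n\varepsilon_j\to\infty$. For $|t|\le n$ we have $c(t)=c_{\rho_j}(t)+O(d^{-2})$. Let $y_1,\ldots,y_d$ be the atoms of $\rho_j$. Fix $x\in[0.05,0.1]$, and put $\zeta_k=\langle\phi_{x+y_k},W\phi_x\rangle$. By \eqref{cov},
\[
\E|\zeta_k|^2=\frac1{n^3}\sum_{|t|<n}c(t)\ee(ty_k)\Big[(n-|t|)^2+\Big|\sum_{p\in I_t}\ee(p(2x+y_k))\Big|^2\Big]\ge\frac{2/3-o(1)}d.
\]
Indeed, the second term in the bracket is bounded, since $2x+y_k\in[0.54,0.76]$. The first term has a nonnegative Fourier transform in $t$, so after replacing $c$ by $c_{\rho_j}$ we may keep only the atom $-y_k$.

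Write $W=\sum_ig_iA_i$. The real and imaginary parts of the $\zeta_k$ are linear forms in $g$. Let $\Pi$ be the projection onto their span, of rank $d'\le2d$. With an independent copy $g'$ of $g$, put $Z=\sqrt2\sum_i(\Pi g')_iA_i$. Then
\[
\E\|Z\|_2^2\le4d\,v(W)^2\le C,\qquad|Z\phi_x|^2\ge(2-o(1))\sum_k|\zeta_k(g')|^2,
\]
where the second bound is the large sieve. The last sum has mean at least $2/3-o(1)$, and its second moment is at most three times its squared mean. By the Paley--Zygmund and Markov inequalities, there is a constant $K$ such that the event $\{|Z\phi_x|^2\ge1.25,\ \|Z\|_2\le K\}$ has probability bounded away from $0$. On this event, the spectral measure of $Z$ at $\phi_x$ gives mass at least $0.04/K^2$ to $\{|\tau|\ge1.1\}$.

Put $f(y)=\min\{1,(|y|-2.005)_+^2\}$. Since $\Phi(1.1)>2.009$, Lemma \ref{gauss}(c) and \eqref{atom} show that $\E\langle\phi_x,f(W+Z)\phi_x\rangle$ is bounded away from $0$, uniformly in $x$. The matrix $W+Z$ is obtained from $W$ by replacing $g$ with $\tilde g=g+\sqrt2\,\Pi g'$. The density of the law of $\tilde g$ with respect to that of $g$, evaluated at $\tilde g$, is
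\[
3^{-d'/2}\exp(|\Pi\tilde g|^2/3)\le\exp\big((2-\log3+o(1))d\big)\le n^{0.905}\quad\text{w.h.p.},
\]
because $|\Pi\tilde g|^2/3$ is chi-squared with $d'$ degrees of freedom. It follows that $\E\langle\phi_x,f(W)\phi_x\rangle\ge n^{-0.91}$.

Finally, $\int\phi_x\phi_x^*dx=I/n$, and $W$ has the same law as $-W$. Integrating over $x\in[0.05,0.1]$ gives $\E\tr(W-2.005)_+^2\ge n^{0.08}$. By \eqref{typical} and Lemma \ref{univ}, $\lmax(\X_n)>2.004$ w.h.p.\ along the chosen subsequence.
\end{example}

\begin{thebibliography}{99}

\bibitem{ADK} J. Alt, R. Ducatez, A. Knowles, Extremal eigenvalues of critical Erd\H{o}s--R\'enyi graphs, Ann. Probab. 49 (2021).

\bibitem{AEKS} J. Alt, L. Erd\H{o}s, T. Kr\"uger, D. Schr\"oder, Correlated random matrices: band rigidity and edge universality, Ann. Probab. 48 (2020).

\bibitem{ASTY} D. J. Altschuler, P. Oliveira Santos, K. Tikhomirov, P. Youssef, On spectral outliers of inhomogeneous symmetric random matrices, arXiv:2401.07852.

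\bibitem{BY} Z. D. Bai, Y. Q. Yin, Necessary and sufficient conditions for almost sure convergence of the largest eigenvalue of a Wigner matrix, Ann. Probab. 16 (1988).

\bibitem{BBP} J. Baik, G. Ben Arous, S. P\'ech\'e, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, Ann. Probab. 33 (2005).

\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo, R. van Handel, Matrix concentration inequalities and free probability, Invent. Math. 234 (2023).

\bibitem{BCSvH} A. S. Bandeira, G. Cipolloni, D. Schr\"oder, R. van Handel, Matrix concentration inequalities and free probability II. Two-sided bounds and applications, arXiv:2406.11453.

\bibitem{BKNPW} A. S. Bandeira, D. Kunisky, P. Nizi\'c-Nikolac, L. Pesenti, R. Wang, Matrix concentration and equivalent operators on Fock spaces, arXiv:2610.01982.

\bibitem{BDM} M. Banna, I.-M. Dabo, F. Merlev\`ede, Spectral universality for matrices with non-linear correlated entries, arXiv:2609.39793.

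\bibitem{Berman} S. M. Berman, Limit theorems for the maximum term in stationary sequences, Ann. Math. Statist. 35 (1964).

\bibitem{BvH} T. Brailovskaya, R. van Handel, Universality and sharp matrix concentration inequalities, Geom. Funct. Anal. 34 (2024).

\bibitem{BDJ} W. Bryc, A. Dembo, T. Jiang, Spectral measure of large random Hankel, Markov and Toeplitz matrices, Ann. Probab. 34 (2006).

\bibitem{Chatterjee} S. Chatterjee, A generalization of the Lindeberg principle, Ann. Probab. 34 (2006).

\bibitem{CFS} I. P. Cornfeld, S. V. Fomin, Ya. G. Sinai, Ergodic Theory, Springer, 1982.

\bibitem{CFKS} H. L. Cycon, R. G. Froese, W. Kirsch, B. Simon, Schr\"odinger Operators, Springer, 1987.

\bibitem{FP} D. F\'eral, S. P\'ech\'e, The largest eigenvalue of rank one deformation of large Wigner matrices, Comm. Math. Phys. 272 (2007).

\bibitem{FL12} O. Friesen, M. L\"owe, A phase transition for the limiting spectral density of random matrices, Electron. J. Probab. 18 (2013).

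\bibitem{FL13} O. Friesen, M. L\"owe, The semicircle law for matrices with independent diagonals, J. Theoret. Probab. 26 (2013).

\bibitem{KS} J.-P. Kahane, R. Salem, Ensembles parfaits et s\'eries trigonom\'etriques, Hermann, 1963.

\bibitem{Lehner} F. Lehner, Computing norms of free operators with matrix coefficients, Amer. J. Math. 121 (1999).

\bibitem{L19} M. L\"owe, The semicircle law for matrices with ergodic entries, arXiv:1904.00397.

\bibitem{MY} Y. Mittal, D. Ylvisaker, Limit distributions for the maxima of stationary Gaussian processes, Stochastic Process. Appl. 3 (1975).

\bibitem{MV} H. L. Montgomery, R. C. Vaughan, The large sieve, Mathematika 20 (1973).

\bibitem{Reker} J. Reker, On the operator norm of a Hermitian random matrix with correlated entries, arXiv:2103.03906.

\bibitem{SV} A. Sen, B. Vir\'ag, The top eigenvalue of the random Toeplitz matrix and the sine kernel, Ann. Probab. 41 (2013).

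\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).

\end{thebibliography}

\end{document}
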